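# On the asymptotic efficiency of rank-one multi-target linear regression with exchangeable residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank-one multi-target regression, $d$ target variates observed on $m$ items load on one combination of $n$ regressors. Courrieu (2021) gave an error formula for the correlation-maximizing estimator, derived as if the target weights were known. We show that the actual risk can exceed it by a factor of order $d/(nm)$, and we construct a polynomial-time estimator for which unknown loadings and variances cost nothing to first order. The targets are assumed independent, each with its own exchangeable residual distribution. Suppose that the variances are finite, that the squared correlations stay away from 1, and that their mean $R^2$ satisfies $mR^2\to\infty$ and $dR^2/\log^3(md)\to\infty$. Then the estimator attains the asymptotic minimax risk with the exact constant. That risk is the one of a Gaussian model with all loadings and variances known. The result holds for every full-rank design with $2\le n\le m-1$, with no upper limit on $d$. The underlying finite-sample bound needs no moments.

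**Key words.** multi-target regression; reduced-rank regression; incidental parameters; exchangeability; minimax risk; stochastic approximation

## 1. Introduction

Let $X\in\mathbb R^{m\times n}$ contain $n$ centred regressors, and let $Y_1,\dots,Y_d\in\mathbb R^m$ be centred target variates such that

$$Y_k=\alpha_ku+\xi_k,\qquad u=X\omega,\qquad \|u\|=1. \tag{1}$$

The problem is to estimate the common pattern $u$ when the loadings $\alpha_k$ and the distributions of the residuals $\xi_k$ are unknown. The sign of $u$ is not identifiable, so the loss of a unit vector $y=Xw$ is

$$\ell(y)=\min(\|y-u\|^2,\|y+u\|^2).$$

With the right sign, $\|w-\omega\|^2\le \ell(y)/\lambda_{\min}(X'X)$.

Courrieu [6] estimates $u$ by maximizing the sum of its squared correlations with the targets, which is a form of reduced-rank regression [1, 13]. His main theorem [6, Theorem 2] asserts unbiasedness and convergence in both $d$ and $m$. The convergence rests on an explicit error formula [6, equation (13)]. For orthonormal regressors and equally correlated targets, that formula is essentially $n/\Lambda$, where

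$$\Lambda=\sum_{k=1}^d\alpha_k^2/\sigma_k^2$$

and $\sigma_k^2$ is the residual variance of target $k$. The derivation treats the target weights as given. In fact each weight is estimated from only $m$ observations, and the resulting biases need not average out as $d$ grows. This is an incidental parameter problem in the sense of Neyman and Scott [16].

The closest earlier results are of three kinds.

- **Optimal orders.** For i.i.d. sub-Gaussian noise, Cai and Zhang [5] obtained the minimax order $\min(1,n/\Lambda+nd/\Lambda^2)$. Cai, Chakraborty and Kpotufe [4] recently obtained such rates for multitask models. Both works leave the constants unspecified.
- **Exact limits for spectral methods.** Feldman [8] treats extreme aspect ratios, for i.i.d. noise with four moments. Vianna [19] treats i.i.d. noise in proportional dimensions, and shows that a fourth-order tail condition is necessary for his limit. Hong et al. [11] find optimal weights when large blocks of columns share a variance.
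- **Efficiency with one unknown variance per target.** In factor analysis, which corresponds to $n=m-1$, estimators with estimated weights reach the oracle variance under moment conditions and the restriction $d=o(m^2)$ [2, 3].

We obtain the risk $(1+o(1))(n-1)/\Lambda$ under the conditions given in the abstract (Theorem 2 and Corollary 1), and we show that it cannot be improved (Theorem 3). To our knowledge, this is the first efficiency result that allows a separate unknown residual distribution for each target and puts no upper limit on $d$. It requires no moment beyond the second, no symmetry of the residuals, and no leverage or incoherence condition. Theorem 1 shows that a change of estimator is necessary.

Throughout, $m\ge8$ and $2\le n\le m-1$. We write $P$ for the orthogonal projector onto the range of $X$, and $H=I-\mathbf 1\mathbf 1'/m$. The normalized targets are $T_k=Y_k/\|Y_k\|$, with $T_k=0$ if $Y_k=0$. Unmarked matrix norms are operator norms. For a number or vector $x$, $[x]_c$ is its projection onto the ball of radius $c$ centred at 0.

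## 2. Problem solution

Fix a tuning constant $\eta\in(0,1]$, and set

$$K=12/\sqrt\eta,\qquad f(x)=x/\sqrt{1+\eta-x^2}\quad(|x|\le1).$$

### 2.1 The score of one target

An *arrangement* is an ordering of the items, cut into $q=\lfloor m/4\rfloor$ consecutive quadruples and at most three leftover items. Let

$$\chi_0=(1,1,1,1)',\qquad\chi_1=(1,1,-1,-1)',\qquad\chi_2=(1,-1,1,-1)'.$$

Let $\Pi_j$ be the projector that acts as $\chi_j\chi_j'/4$ on each quadruple and as zero on the leftover items.

Take a target $Y$, a unit vector $v$ in the range of $X$, and a radius $r\in(0,1]$. Let $Q$ be the orthogonal projector onto $\operatorname{range}(\Pi_1X)\cap v^\perp$. Define a loading estimate $a$ and a scale estimate $s\ge0$ by

$$a=4\langle v,\Pi_2Y\rangle,\qquad s^2=\big(4(1+\eta)\|\Pi_0Y\|^2-16\langle v,\Pi_0Y\rangle^2\big)_+.$$

If $s>0$, $\|\Pi_1v\|\ge1/4$ and $\|\Pi_2v\|\ge1/4$, put

$$\psi=[a/s]_K\;P\,[QY/s]_{Kr}. \tag{2}$$

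Otherwise put $\psi=0$. The *score* $\Psi(Y,v,r)$ is the average of $4\psi$ over $m$ independent uniformly random arrangements. It lies in the range of $X$, and

$$\langle v,\Psi\rangle=0,\qquad\|\Psi\|\le4K^2r. \tag{3}$$

The residual $QY$, the loading and the scale are read from three different contrasts. Permutations of the items can reverse the noise in either of the first two without affecting the other two. This is what removes the incidental parameter bias.

### 2.2 The estimator

Set

$$L=\log(md),\quad d_0=\lceil d/L\rceil,\quad d_1=d-2d_0,\quad b=d/L^2,\quad t_1=\lceil5bL\rceil.$$

1. Put the targets in a uniformly random order.
2. Let $v_0$ be a leading unit eigenvector, in the range of $X$, of $\sum_{k\le d_0}PT_kT_k'P$. This is the estimator of [6] on the first $d_0$ targets. Set
$$\hat J=d_0^{-1}\sum_{k\le d_0}f(\langle v_0,T_k\rangle)^2,\qquad r_*^2=\min\Big(1,\,n\sqrt{\hat J/m}\Big).$$
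3. For $t=0,\dots,d_1-1$, using fresh arrangements at each step, compute
$$v_{t+1}=\frac{v_t+h_t\Psi_t}{\|v_t+h_t\Psi_t\|},\qquad\Psi_t=\Psi(Y_{d_0+t+1},v_t,r_t),$$
where
$$\gamma_t=\frac1{b+(t-t_1)_+},\qquad h_t=\gamma_t/\hat J,\qquad r_t^2=\max(r_*^2,e^{-t/(2b)}).$$
4. Return $\hat y=v_{d_1}$ and $\hat w=(X'X)^{-1}X'\hat y$. If $\hat J=0$ or $d_1\le0$, take $\hat y=v_0$.

### 2.3 Practical considerations

The method needs one $n\times n$ eigenproblem and $O(dm^2n^2)$ further operations, in one pass over the targets. Like the estimator of [6], it does not depend on the origin, unit or sign of each target.

Several ingredients are classical. The iteration is a stochastic approximation [17] of the kind used for eigenvectors by Krasulina [14], and the clipping is Huber's [12]. Exchangeability is used to remove fixed effects in panel data [15], and clipping is combined with sign symmetry to avoid moment conditions in [7].

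## 3. Statistical model and the correlation-maximizing estimator

### 3.1 Statistical model

We apply model (1) to the targets before normalization, with these hypotheses.

**H1:** The pairs $(\alpha_k,\xi_k)$ are independent, and each is almost surely non-zero.

**H2:** The distribution of $(\alpha_k,\xi_k)$ is unchanged when the components of $\xi_k$ are permuted.

**H3:** $\operatorname{rank}(X)=n$.

The loadings may be fixed or random. For example, H2 holds if $\alpha_k$ is fixed and $\xi_k$ is obtained by centring i.i.d. errors of any distribution. Exchangeability is also assumed in [6, Section 4.1].

The strength of the signal is measured by

$$\rho_k=\frac{|\alpha_k|}{(\alpha_k^2+\|\xi_k\|^2)^{1/2}},\qquad\rho^2=\frac1d\sum_k\mathrm E\rho_k^2,\qquad J=\frac1d\sum_k\mathrm Ef(\rho_k)^2.$$

These quantities are always finite, and $\rho^2/2\le J\le\rho^2/\eta$.

Dividing $(\alpha_k,\xi_k)$ by $\pm(\alpha_k^2+\|\xi_k\|^2)^{1/2}$, with the sign of $\alpha_k$, preserves H1 and H2 and changes neither estimator. In the proofs of Sections 3.2 and 4 we therefore take $\alpha_k=\rho_k$ and $\|\xi_k\|^2=1-\alpha_k^2$. Dropping the index and writing $\zeta=\langle u,\xi\rangle$, we have

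$$\mathrm E(\xi\mid\alpha)=0,\qquad\mathrm E(\xi\xi'\mid\alpha)=\frac{1-\alpha^2}{m-1}H,\qquad\|Y\|^2=1+2\alpha\zeta\le2. \tag{4}$$

In particular $\|T-Y\|\le2|\zeta|$.

**Remark.** Theorem 2 of [6] assumes only uncorrelated residuals. No estimator converges in $d$ under that assumption alone. Take an orthonormal basis of $\mathbf 1^\perp$ containing two vectors $u,z$ of the range of $X$, and draw one basis vector $z^*$ uniformly. Let $\xi_k=\pm z^*$ and $\alpha_k=\pm1$, with independent fair signs. These residuals are isotropic on $\mathbf 1^\perp$ and uncorrelated. Whether the pattern is $u$ or $z$, with probability $1/(m-1)$ the data are independent copies of $\pm u\pm z$. One of the two risks is thus at least $1/(2m)$ for every $d$.

### 3.2 Risk of the correlation-maximizing estimator

Let $W_k=PT_kT_k'P$ and $M=d^{-1}\sum_kW_k$. The estimator $y_C$ of [6] is a leading unit eigenvector of $M$ in the range of $X$. Being a unit vector, it cannot have expectation $u$ unless it equals $u$ almost surely. We therefore study its risk only.

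**Lemma 1.** *For one target satisfying H2,*

$$\mathrm E\,TT'=\mathrm E(\alpha^2)\,uu'+\frac{1-\mathrm E\alpha^2}{m-1}H+B,$$

*where*

$$B=-2\,\mathrm E(\alpha\zeta\,YY')+4\,\mathrm E(\alpha^2\zeta^2\,TT'),\qquad\|B\|\le12\,\mathrm E(\alpha)/m.$$

*Proof.* By (4), $TT'=YY'-2\alpha\zeta\,TT'$. Applying this identity twice gives the expression for $B$. Its second term has norm at most $4\mathrm E\alpha^2/(m-1)$. For a unit vector $x$, (4) gives

$$\mathrm E(\alpha\zeta\langle x,Y\rangle^2)=2\langle x,u\rangle\,\mathrm E(\alpha^2\zeta\langle x,\xi\rangle)+\mathrm E(\alpha\zeta\langle x,\xi\rangle^2).$$

Since $|\zeta|\le1$, this is at most $3\mathrm E\alpha/(m-1)$ in absolute value. Hence $\|B\|\le10\mathrm E\alpha/(m-1)$. □

We also need a standard perturbation bound. Let $y$ maximize $y'My$ over unit vectors in the range of $X$, and let $\theta$ be its angle with $u$. If $\|M-\rho^2uu'-cP\|\le\Delta$ for some $c$, then

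$$0\le y'My-u'Mu\le-\rho^2\sin^2\theta+2\Delta\sin\theta.$$

Since $\sin^2\theta\le\ell(y)\le2\sin^2\theta$, it follows that

$$\ell(y)\le8\Delta^2/\rho^4. \tag{5}$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties.*

*(i) Assume H1–H3 and $\rho>0$, with the $\rho_k$ non-random (which can be arranged by conditioning). Then*

$$\mathrm E\,\ell(y_C)\le C\Big(\frac n{md\rho^4}+\frac1{m^2\rho^2}\Big).$$

*(ii) If $m^{-1/2}\le\rho\le1/10$ and $d\ge nm$, there is a model satisfying H1–H3, with identically distributed bounded residuals and every $\rho_k=\rho$, in which*

$$\mathrm E\,\ell(y_C)\ge\frac c{m^2\rho^2}.$$

*Proof.* We have $\|PT_k-\alpha_ku\|\le3\|P\xi_k\|$, so $\|W_k-\alpha_k^2uu'\|_F\le6\|P\xi_k\|$. Independence and (4) give

$$\mathrm E\|M-\mathrm EM\|_F^2\le\frac{36n}{(m-1)d}. \tag{6}$$

Lemma 1, (5) and (6) prove (i).

For (ii), take any design whose range contains

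$$u=(1,-1,0,\dots,0)'/\sqrt2,\qquad z=(1,1,-2,0,\dots,0)'/\sqrt6.$$

Let $\alpha_k=\rho$. Let $\xi_k$ be a uniformly chosen column of $H$, rescaled to norm $(1-\rho^2)^{1/2}$. Then $\mathrm E(\zeta\langle z,\xi\rangle)=0$ and

$$\mathrm E(\zeta^2\langle z,\xi\rangle)\ge\frac{(1-\rho^2)^{3/2}}m\sum_iu_i^2z_i=\frac{(1-\rho^2)^{3/2}}{\sqrt6\,m}.$$

Lemma 1 gives $|z'Bu|\ge0.8\rho/m-4\rho^2/(m-1)\ge\rho/(3m)$.

Put $N=M-(1-\rho^2)P/(m-1)$. Then $\mathrm E(z'Nu)=z'Bu$, and $\mathrm E\|N\|^2\le C\rho^4$ by Lemma 1 and (6). Writing $Ny_C=\lambda y_C$, we get

$$|z'Nu|=|z'(N-\lambda I)(u-\langle u,y_C\rangle y_C)|\le2\|N\|\,\ell(y_C)^{1/2}.$$

Taking expectations and applying the Cauchy–Schwarz inequality proves (ii). □

The residuals in (ii) have mean zero, are isotropic on $\mathbf 1^\perp$, and are independent across targets. Normalizing the targets destroys the isotropy. The risk of $y_C$ then stays away from zero as $d\to\infty$, and exceeds $n/\Lambda$ by a factor at least of order $d/(nm)$.

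## 4. Efficiency of the estimator

In this section, $c$ and $C$ denote positive constants that depend only on $\eta$.

### 4.1 Moments of the score

**Lemma 2.** *For centred vectors $x,y$, a uniformly random arrangement, and $j=0,1,2$,*

$$\mathrm E\big(4\langle x,\Pi_jy\rangle-\langle x,y\rangle\big)^2\le C\|x\|^2\|y\|^2/m.$$

*Moreover, $\mathrm E\,\Pi_1=qH/(m-1)$.*

*Proof.* Take $\|x\|=\|y\|=1$. The difference contains at most three terms $-x_iy_i$ from the leftover items, each with second moment at most $1/m$. The rest consists of twelve sums $\pm\sum_{l\le q}x_{i(l)}y_{i'(l)}$, where $i(l)$ and $i'(l)$ occupy two fixed distinct positions in quadruple $l$. Each sum has second moment at most

$$\frac q{m(m-1)}+\frac{q^2}{m(m-1)(m-2)(m-3)}\Big|\sum_{i_1,\dots,i_4\text{ distinct}}x_{i_1}y_{i_2}x_{i_3}y_{i_4}\Big|.$$

By inclusion–exclusion, the last sum is a fixed linear combination of products of power sums $\sum_ix_i^ey_i^{e'}$. These vanish when $e+e'=1$, and have modulus at most 1 when $e+e'\ge2$. This proves the first claim.

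Finally, $\mathrm E\Pi_1$ commutes with all permutations, annihilates $\mathbf 1$, and has trace $q$. □

**Lemma 3.** *For every sufficiently small $\varepsilon>0$ there is $\delta=\delta(\varepsilon,\eta)>0$ with the following property. Suppose that $m\ge1/\delta$, and that either $r=1$ or $n/(mr^2)\le\delta$. Let $v$ be a fixed unit vector in the range of $X$ with $\|v-u\|\le\varepsilon r$, at angle $\theta$ from $u$. For a target satisfying H2, put $J'=\mathrm Ef(\alpha)^2$. Then*

*(i) $\mathrm E\langle u,\Psi\rangle\ge(1-C\varepsilon)J'\sin^2\theta$;*

*(ii) $(\mathrm E\|\Psi\|^2)^{1/2}\le\sqrt{J'(n-1)/m}+Cr/\sqrt m+C\sqrt{J'}\sin\theta$.*

*Proof.* We condition on $\alpha$, and write $\|\cdot\|_*$ for the conditional $L^2$ norm. Put $s_0^2=1+\eta-\alpha^2\cos^2\theta$, which is at least $\eta$. From (4) and Lemma 2,

$$\|a-\alpha\cos\theta\|_*+\|s^2-s_0^2\|_*\le C/\sqrt m. \tag{7}$$

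For one arrangement, define the events

$$G=\{\|\Pi_1v\|\ge\tfrac14,\ \|\Pi_2v\|\ge\tfrac14,\ s\ge\sqrt\eta/2\},\qquad F=G\cap\{\|Q\xi\|\le r\}.$$

We have $\|Q\xi\|\le1$ and $\|Q\xi\|_*^2\le n/(m-1)$. Chebyshev's inequality therefore gives

$$\Pr(G^c)\le C/m,\qquad\Pr(F^c)\le C\delta. \tag{8}$$

Since $|a|\le6$, the first clipping in (2) is inactive on $G$. On $F$ we have $\|QY\|\le\|Q\xi\|+\|u-v\|\le2r$, so both clippings are inactive.

*Proof of (i).* Apply to $\xi$, in every quadruple, the reordering $(3,4,1,2)$. This reverses $\Pi_1\xi$ and preserves $\Pi_0\xi$ and $\Pi_2\xi$. The reordering $(2,1,4,3)$ reverses $\Pi_2\xi$ and preserves the other two. The two reorderings generate a group of order four that leaves $s$ and $F$ unchanged.

By H2, we may replace $\langle u,\psi\rangle$ by its average over this group. Whenever (2) applies, the average is the product

$$\frac{[\mu+x]_K+[\mu-x]_K}2\cdot\frac{\big\langle Qu,\ [y+\alpha Qu/s]_{Kr}-[y-\alpha Qu/s]_{Kr}\big\rangle}2, \tag{9}$$

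where $\mu=4\alpha\langle v,\Pi_2u\rangle/s$, $x=4\langle v,\Pi_2\xi\rangle/s$ and $y=Q\xi/s$.

For $\varepsilon\le1/4$ we have $\langle v,\Pi_2u\rangle\ge\|\Pi_2v\|(\|\Pi_2v\|-\varepsilon)\ge0$, so the first factor is non-negative. The second is also non-negative, because projection onto a convex set is a monotone map. We may therefore discard any event when bounding the expectation from below, and no additive error arises.

On $F$, the product (9) equals $4\alpha^2\langle v,\Pi_2u\rangle\|Qu\|^2/s^2$. Write $u=v\cos\theta+z\sin\theta$, with $z\perp v$ a unit vector in the range of $X$. Then

$$\|Qu\|^2=\big(\|\Pi_1z\|^2-\langle z,\Pi_1v\rangle^2/\|\Pi_1v\|^2\big)\sin^2\theta.$$

By Lemma 2, (7) and (8), with probability at least $1-C\delta/\varepsilon^2$ the event $F$ holds together with

$$4\langle v,\Pi_2u\rangle\ge1-C\varepsilon,\qquad4\|Qu\|^2\ge(1-C\varepsilon)\sin^2\theta,\qquad s^2\le1+\eta-\alpha^2+C\varepsilon.$$

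For $\delta\le\varepsilon^3$, this gives $\mathrm E(\langle u,\Psi\rangle\mid\alpha)\ge(1-C\varepsilon)f(\alpha)^2\sin^2\theta$, which proves (i).

*Proof of (ii).* Put $g=\alpha\cos\theta/s_0^2$. Let $\phi=\min(1,Krs/\|QY\|)$ on $G$, and $\phi=0$ elsewhere, so that $\phi=1$ on $F$.

On $G$ we have $\psi=(a/s^2)\phi PQY$ and $\phi\|QY\|\le Cr$. Off $G$ we have $\|\psi\|\le Cr$. Thus (7) and (8) give $\|\psi-g\phi PQY\|_*\le Cr/\sqrt m$. Since $\|Qu\|\le\sin\theta$,

$$\|\psi-g\phi PQ\xi\|_*\le Cr/\sqrt m+Cf(\alpha)\sin\theta. \tag{10}$$

Let $P_v=P-vv'$, which has rank $n-1$. On $G$,

$$PQ\xi=P_v\Pi_1\xi-\frac{\langle v,\Pi_1\xi\rangle}{\|\Pi_1v\|^2}\,P_v\Pi_1v.$$

Given the arrangement, $\langle v,\Pi_1\xi\rangle$ has second moment at most $1/(m-1)$. Lemma 2, applied to an orthonormal basis of the range of $P_v$, gives $\mathrm E\|P_v\Pi_1v\|^2\le Cn/m$. Hence

$$\|\phi PQ\xi-\phi P_v\Pi_1\xi\|_*\le C\sqrt n/m. \tag{11}$$

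It remains to bound the average $S$ of $4\phi P_v\Pi_1\xi$ over the $m$ arrangements. Let $\mathrm E_\pi$ and $\Pr_\pi$ refer to the arrangements only. Their independence gives $\|S-\mathrm E_\pi S\|_*\le C\sqrt n/m$. Next,

$$\mathrm E_\pi S=\Big(\mathrm E_\pi\phi+\frac{4q}{m-1}-1\Big)P_v\xi+\mathrm E_\pi\big[(\phi-1)P_v(4\Pi_1-I)\xi\big].$$

The coefficient of $P_v\xi$ has modulus at most $1+C/m$. For the last term, take the inner product with any unit vector in the range of $P_v$, and apply Cauchy–Schwarz and Lemma 2. This shows that its squared norm is at most $C\Pr_\pi(F^c)/m$. Using (4), (8) and $n\ge2$, we obtain

$$\|S\|_*\le\sqrt{(n-1)/m}\,\big(\sqrt{1-\alpha^2}+C\sqrt\delta\big).$$

The error (11) can be absorbed into the term $C\sqrt\delta$. For small $\delta$ the bracket is then at most $(1+\eta-\alpha^2)^{1/2}$, and $g\,(1+\eta-\alpha^2)^{1/2}\le f(\alpha)$. Adding (10) and integrating over $\alpha$ by Minkowski's inequality proves (ii). □

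### 4.2 Risk of the estimator

We use the matrix Bernstein inequality [18, Theorem 1.4]. If $Z_k$ are independent centred symmetric $n\times n$ matrices with $\|Z_k\|\le1$ and $\|\sum\mathrm EZ_k^2\|\le\nu$, then

$$\Pr\Big(\Big\|\sum Z_k\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2\nu+2x/3}\Big). \tag{12}$$

The scalar case also holds for sampling without replacement from a finite population, by the convex comparison in [10, Theorem 4].

**Theorem 2.** *For every $\varepsilon>0$ and $\eta\in(0,1]$ there is $C_0=C_0(\varepsilon,\eta)$ such that, under H1–H3, the conditions*

$$m\rho^2\ge C_0,\qquad d\rho^2\ge C_0\log^3(md)$$

*imply*

$$\mathrm E\,\ell(\hat y)\le(1+\varepsilon)\,\frac{n-1}{mdJ}. \tag{13}$$

*The expectation includes the randomization of the algorithm.*

*Proof.* It suffices to obtain the factor $1+C\varepsilon$ for small $\varepsilon$. We take $C_0$ large in terms of $\varepsilon$ and $\eta$, which makes $m$, $L$ and $b$ large. Put $A=(n-1)/(mJ)$. Since $A/d\ge\eta/(md)$ and $\ell\le2$, events of probability $C(md)^{-2}$ contribute at most $\varepsilon A/d$. We call such events negligible.

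*Step 1: the initial estimates.* Let $J_t$ be the mean of $\mathrm Ef(\rho_k)^2$ over the targets still unused at the start of step $t$. These targets form a uniformly random subset of size at least $d_0$, and $d_0\rho^2\ge C_0L^2$. By the scalar Bernstein inequality and a union bound, outside a negligible event,

$$|J_t/J-1|\le\varepsilon\qquad(0\le t\le d_1). \tag{14}$$

Likewise, the means of $\mathrm E\rho_k^2$ and $\mathrm Ef(\rho_k)^2$ over the first $d_0$ targets are within factors $1\pm\varepsilon/10$ of $\rho^2$ and $J$. Condition on an initial index set with this property, and let $M_0=d_0^{-1}\sum_{k\le d_0}W_k$.

Lemma 1 gives $\|\mathrm EM_0-\rho^2uu'\|\le\varepsilon\rho^2/10+14/m$. Since $0\preceq W_k^2\preceq W_k\preceq I$, inequality (12) applies with $\nu=2d_0\rho^2$. Outside a negligible event we thus have $\|M_0-\rho^2uu'\|\le\varepsilon\rho^2/4$.

Reversing $v_0$ reverses all the iterates. By (5), we may therefore assume that $\|v_0-u\|^2\le\varepsilon^2/2$.

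The function $f$ is Lipschitz, and

$$d_0^{-1}\sum_{k\le d_0}\langle v_0-u,T_k\rangle^2\le\|M_0\|\,\|v_0-u\|^2\le\varepsilon^2\rho^2.$$

Hence $\sqrt{\hat J}$ is within $C\varepsilon\rho$ of $\sqrt{\tilde J}$, where $\tilde J=d_0^{-1}\sum_{k\le d_0}f(\langle u,T_k\rangle)^2$. Also $|\langle u,T_k\rangle-\alpha_k|\le3|\zeta_k|$, so $(\mathrm E\tilde J)^{1/2}$ is within $C\varepsilon\rho+C/\sqrt m$ of $\sqrt J$. The terms of $\tilde J$ are independent, non-negative and bounded. Bernstein's inequality gives, outside a negligible event,

$$|\hat J/J-1|\le C\varepsilon.$$

From now on we condition on initial data with these properties. The radii $r_t$ then satisfy the hypothesis of Lemma 3, and

$$r_t^2\ge n/m,\qquad r_t^2/r_{t+1}^2\le1+\gamma_t,\qquad h_t\le h:=4/(C_0L),\qquad\gamma_t\le Ch.$$

*Step 2: the iterates stay near $u$.* We use an exponential drift argument of the type in [9]. Put $D_t=\|v_t-u\|^2$ and $V_t=D_t/r_t^2$. Let $\tau$ be the first $t\le d_1$ at which $V_t>\varepsilon^2$ or the inequality in (14) fails, with $\tau=\infty$ if there is none.

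Given the past, the next target is drawn uniformly from the unused ones. By H1, its conditional distribution is a mixture satisfying H2. So for $t<\tau$, Lemma 3 applies with $J'=J_t$ and $\sin^2\theta=D_t(1-D_t/4)$.

By (3), $\|v_t+h_t\Psi_t\|\ge1$. The normalization is therefore a projection onto the unit ball, and

$$D_{t+1}\le D_t-2h_t\langle u,\Psi_t\rangle+h_t^2\|\Psi_t\|^2. \tag{15}$$

It follows that $V_{t+1}\le V_t+\Delta_t$, where

$$\Delta_t=\gamma_tV_t+(1+\gamma_t)\big(-2h_t\langle u-v_t,\Psi_t\rangle+h_t^2\|\Psi_t\|^2\big)/r_t^2.$$

Write $\mathrm E_t$ for expectation given the past. For $t<\tau$, Lemma 3(ii) gives $\mathrm E_t\|\Psi_t\|^2\le CJr_t^2$. Together with Lemma 3(i) and (3), this yields

$$|\Delta_t|\le Ch,\qquad\mathrm E_t\Delta_t^2\le Ch\gamma_t,\qquad\mathrm E_t\Delta_t\le-\gamma_tV_t/2+Ch\gamma_t.$$

Let $\kappa=10L/\varepsilon^2$. Then $\kappa h=40/(C_0\varepsilon^2)$, which we can make as small as needed. In particular $\kappa|\Delta_t|\le1$, and

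$$\mathrm E_te^{\kappa\Delta_t}\le1+\kappa\gamma_t(-V_t/2+C\kappa h).$$

The right side is at most 1 when $V_t\ge\varepsilon^2/2$. When $V_t<\varepsilon^2/2$, we have $e^{\kappa V_{t+1}}\le e^{1+5L}$. Summing over the steps gives

$$\mathrm E\exp(\kappa V_{\tau\wedge d_1})\le(d+1)e^{1+5L}.$$

By Markov's inequality, $\Pr(V_{\tau\wedge d_1}>\varepsilon^2)\le(d+1)e^{1-5L}$. In view of (14), the event $\{\tau\le d_1\}$ makes a negligible contribution to the overall risk.

*Step 3: the constant.* Let $e_t=\mathrm E(D_t\mathbf 1_{\tau>t})$. For $t\ge2bL$ we have $r_t=r_*$, and

$$\frac{r_*^2}m\le\frac C{\sqrt{mJ}}\cdot\frac{J(n-1)}m.$$

For such $t<\tau$, Lemma 3(ii) gives

$$\mathrm E_t\|\Psi_t\|^2\le(1+C\varepsilon)J(n-1)/m+CJD_t/\varepsilon.$$

Substitute this and Lemma 3(i) in (15), and use $h\le\varepsilon^2$. The result is

$$e_{t+1}\le(1-p\gamma_t)e_t+\gamma_t^2A',\qquad p=2-C\varepsilon\ge\tfrac32,\quad A'=(1+C\varepsilon)A\le2A. \tag{16}$$

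Before time $t_1$, inequality (16) applies at least $2bL$ times with $\gamma_t=1/b$. Hence $e_{t_1}\le e^{-2L}+2A/b\le3A/b$.

For $t\ge t_1$, put $j_t=1/\gamma_t=b+t-t_1$ and $x_t=(j_t-1)e_t$. Multiplying (16) by $j_t$ gives

$$x_{t+1}-\frac{A'}{p-1}\le\Big(1-\frac{p-1}{j_t}\Big)\Big(x_t-\frac{A'}{p-1}\Big).$$

Since $x_{t_1}\le3A$, we get

$$x_{d_1}\le\frac{A'}{p-1}+3A\,(b/j_{d_1})^{1/2}.$$

Finally, $j_{d_1}-1\ge d(1-7/L)$ and $b=d/L^2$. Therefore $e_{d_1}\le(1+C\varepsilon)A/d$. Adding the negligible events completes the proof. □

**Remark.** For fixed $m$ and $\rho$ with $m\rho^2\ge C_0$, the bound (13) holds for all large $d$. Some lower bound on $m\rho^2$ is to be expected. Even for Gaussian noise, the term $nd/\Lambda^2$ of [5] dominates $n/\Lambda$ when $\Lambda/d$ is small.

## 5. Relation with the least-squares oracle and reduced-rank regression

Suppose now that the loadings are fixed and that $\mathrm E\|\xi_k\|^2=(m-1)\sigma_k^2$, with $0<\sigma_k<\infty$. The population squared correlations and their mean are

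$$R_k^2=\frac{\alpha_k^2}{\alpha_k^2+(m-1)\sigma_k^2},\qquad R^2=\frac1d\sum_kR_k^2.$$

**Corollary 1.** *Assume H1–H3 and $R_k^2\le R_{\max}^2<1$ for all $k$. Let $0<\varepsilon\le1$, and take $\eta=\varepsilon(1-R_{\max}^2)$. If $mR^2\ge C_0$ and $dR^2\ge C_0\log^3(md)$, then*

$$\mathrm E\,\ell(\hat y)\le(1+\varepsilon)^2\,\frac{n-1}\Lambda.$$

*Proof.* Both $\rho_k^2$ and

$$f(\rho_k)^2=\frac{\alpha_k^2}{(1+\eta)\|\xi_k\|^2+\eta\alpha_k^2}$$

are convex functions of $\|\xi_k\|^2$. Jensen's inequality gives $\rho^2\ge R^2$ and

$$\mathrm Ef(\rho_k)^2\ge\frac{R_k^2}{1+\eta-R_k^2}\ge\frac{\alpha_k^2}{(1+\varepsilon)(m-1)\sigma_k^2}.$$

Thus $mdJ\ge\Lambda/(1+\varepsilon)$, and Theorem 2 applies. □

The matching lower bound is a standard Bayes calculation. We give it in a form that allows $n$ to grow.

**Theorem 3.** *Let the $\xi_k$ be independent $N(0,\sigma_k^2H)$ vectors, with all $\alpha_k$ and $\sigma_k$ known and $\Lambda>0$. Under H3, every estimator $y$ satisfies*

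$$\sup_u\mathrm E\,\ell(y)\ge\big(1-3(n/\Lambda)^{1/3}\big)\frac{n-1}\Lambda.$$

*Proof.* Put $\delta=(n/\Lambda)^{1/3}$, and assume $\delta<1/3$, since otherwise there is nothing to prove. Identify the range of $X$ with $\mathbb R^n$. The statistic $Z=\Lambda^{-1}\sum_k\alpha_k\sigma_k^{-2}PY_k$ is sufficient, with distribution $N(u,I_n/\Lambda)$.

Give $u$ the uniform prior on the sphere. The posterior is invariant under orthogonal maps fixing $Z$. Under it, $t=\langle u,Z\rangle/\|Z\|$ has density proportional to $e^{\kappa t}(1-t^2)^{(n-3)/2}$, where $\kappa=\Lambda\|Z\|$. Integration by parts gives

$$\mathrm E(1-t^2)=(n-1)\,\mathrm E(t)/\kappa\le(n-1)/\kappa.$$

Moreover,

$$\mathrm Et=\mathrm E\big(|t|\tanh(\kappa|t|)\big)\ge\mathrm Et^2-1/\kappa\ge1-n/\kappa.$$

The posterior mean of $uu'$ has eigenvalues $\mathrm Et^2$ and $\mathrm E(t)/\kappa$. For $\kappa\ge n$ the first is the larger. Since $\ell(y)\ge1-\langle y,u\rangle^2$, every unit vector then has posterior risk at least $(n-1)(1-n/\kappa)/\kappa$.

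By Markov's inequality, $\|Z-u\|\le\delta$ with probability at least $1-\delta$. On that event, $\kappa\le(1+\delta)\Lambda$ and $n/\kappa\le\delta$. The Bayes risk is therefore at least

$$\frac{(1-\delta)^2}{1+\delta}\cdot\frac{n-1}\Lambda\ge(1-3\delta)\frac{n-1}\Lambda.\qquad\square$$

**Corollary 2.** *Consider a sequence of full-rank designs, loadings and variances such that $\max_kR_k^2$ stays away from 1, $mR^2\to\infty$ and $dR^2/\log^3(md)\to\infty$. The minimax risk over all patterns $u$, and over all residual distributions with these variances that satisfy H1–H2, is*

$$(1+o(1))\,\frac{n-1}{\sum_k\alpha_k^2/\sigma_k^2}.$$

*It is attained by $\hat y$ when $\eta\to0$ sufficiently slowly.*

*Proof.* We have $n/\Lambda\le1/(dR^2)\to0$, so Theorem 3 gives the lower bound. Corollary 1, with $\varepsilon\to0$ sufficiently slowly, gives the upper bound. □

The three reduced-rank weightings compared in [6] do not aim at this value in general. Even with known loadings, least squares with fixed weights $\beta_k>0$ has variance

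$$(n-1)\sum_k\beta_k^2\alpha_k^2\sigma_k^2\Big/\Big(\sum_k\beta_k\alpha_k^2\Big)^2$$

in the directions orthogonal to $u$. By Cauchy–Schwarz, this equals $(n-1)/\Lambda$ only if $\beta_k\sigma_k^2$ is constant over the targets with $\alpha_k\ne0$. Identity weighting thus requires equal residual variances, and weighting by inverse total variance requires equal $R_k^2$. Canonical weighting degenerates once the targets span $\mathbf 1^\perp$, because every pattern then has canonical correlation 1.

## 6. Conclusion

The error formula of [6] describes an oracle, and the correlation-maximizing estimator can fall arbitrarily far behind it when $d\gg nm$. For independent targets with exchangeable residuals, under the signal conditions of Corollary 2, a one-pass correction of that estimator reaches the optimally weighted oracle. It does so with the exact minimax constant, however large $d$ is.

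The result has limits. Theorem 2 does not cover small values of $m\rho^2$ or $d\rho^2$, and we do not know the best logarithmic factor. The constant $C_0$ has not been optimized, and no numerical performance is claimed. Optimality is in the minimax sense, so a particular non-Gaussian distribution may allow a smaller risk.
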